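# PROXIMAL SUBGRADIENTS AT A FIXED BASE POINT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Loewen's proof of the proximal subgradient formula approximates a horizontal proximal normal to an epigraph by nonhorizontal ones at nearby points. In Hilbert space the point need not move, provided the function has a proximal subgradient there. We ask where else this is true. Let $X$ be a reflexive Banach space with Fréchet differentiable and locally uniformly convex norm, and give $X\times\mathbf R$ the Euclidean product norm. If $X$ is not isomorphic to a Hilbert space, we show that some lower semicontinuous function has, at one point, a nonzero horizontal proximal normal and exactly one proximal subgradient. Also, some Lipschitz function has exactly two proximal subgradients at a point. The analogous statement for subsets of $X$ is false: we construct a uniformly convex and uniformly smooth space, not isomorphic to a Hilbert space, in which every proximal normal cone has convex closure.

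Key words: proximal normals, proximal subgradients, Hilbert space, Dvoretzky's theorem, Orlicz spaces.

The passage from proximal normals to proximal subgradients depends on one fact: a horizontal proximal normal to an epigraph is a limit of nonhorizontal ones. Rockafellar [11] established this in finite dimensions. After Borwein and Strojwas [3] had extended the proximal normal formula to reflexive spaces (see also [2]), Loewen [9] proved it for any given Fréchet differentiable, locally uniformly convex norm on such a space. His argument displaces a ball until it touches the epigraph at a new point. In Hilbert space, one proximal subgradient at the original point makes this unnecessary, because two proximal normals can simply be added. We show that in Loewen's setting the displacement is unavoidable unless the space is isomorphic to a Hilbert space. This applies, for instance, to every equivalent norm of the above kind on $L^p[0,1]$ or $\ell^p$, where $1<p<\infty$ and $p\ne2$.

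Section 1 fixes the terminology, states the question and describes related work. Section 2 proves the main theorem. Section 3 constructs the example, which shows that the theorem depends on the way $X\times\mathbf R$ is normed.

## 1. Introduction.

All spaces are real. We call a norm on a reflexive Banach space *admissible* if it is locally uniformly convex and Fréchet differentiable away from the origin. Throughout, $X$ is reflexive with an admissible norm. The derivative $J$ of $\frac12\|\cdot\|^2$ is then a homogeneous, norm-preserving homeomorphism of $X$ onto $X^*$. As in [9], the norm on $X\times\mathbf R$ is

$$\|(x,r)\|=(\|x\|^2+r^2)^{1/2}.\tag{1.1}$$

DEFINITION 1.1. *Let $C$ be a closed set containing $c$. The proximal normal cone $PN_C(c)$ consists of the functionals $\lambda Jv$, where $\lambda\ge0$ and $c$ is a nearest point of $C$ to $c+v$. If $V:X\to\mathbf R\cup\{+\infty\}$ is lower semicontinuous and finite at $x$, its set of proximal subgradients at $x$ is*

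$$\partial_PV(x)=\{\zeta\in X^*:(\zeta,-1)\in PN_{\operatorname{epi}V}(x,V(x))\}.$$

*A proximal normal of the form $(\eta,0)$ is called horizontal.*

THEOREM 1.2 [9, Theorem 2.4]. *Every nonzero $(\eta,0)\in PN_{\operatorname{epi}V}(x,V(x))$ is the norm limit of functionals $(\eta_i,-\epsilon_i)\in PN_{\operatorname{epi}V}(x_i,V(x_i))$, where $\epsilon_i>0$ and $(x_i,V(x_i))\to(x,V(x))$.*

One cannot take $x_i=x$ when $\partial_PV(x)$ is empty, as it is for $V(x)=x^{1/3}$ at the origin of $\mathbf R$. Our question is whether this is the only obstacle. In Hilbert space it is. There $PN_C(c)$ is a convex cone, so $\zeta\in\partial_PV(x)$ supplies the approximations $(\eta,0)+\epsilon(\zeta,-1)$. Much less than convexity is needed, however: one sequence of proximal normals on the segment from $(\zeta,-1)$ to $(\eta,0)$ would do. Theorem 2.6 gives a function for which the interior of this segment contains none.

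We know of no earlier treatment of this question. Bernard, Thibault and Zlateva [1] compare $PN_C(c)$ with cones defined by Hölder inequalities, whose exponents come from the moduli of convexity and smoothness. Ivanov [6] shows that a uniformly convex and uniformly smooth space is isomorphic to a Hilbert space if one hypomonotonicity condition describes its proximally smooth sets up to constants. That hypothesis is a uniform estimate on normals, whereas ours asserts only that one further normal exists. Our last step uses the known principle that two-sided quadratic estimates for a convex function force Hilbertian structure; see Fabian [5]. The work lies in obtaining those estimates.

## 2. The base point must move.

Write $Y=X^*$ and $F=\frac12\|\cdot\|^2$ on $Y$. For $\omega=Jy$ put

$$D_y(h)=\tfrac12\|y+h\|^2-\tfrac12\|y\|^2-\langle\omega,h\rangle,\qquad R_\omega(\phi)=F(\omega+\phi)-F(\omega)-\langle\phi,y\rangle .$$

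These nonnegative convex functions vanish at $0$ and are Fenchel conjugates of each other. Also $R_{s\omega}(s\phi)=s^2R_\omega(\phi)$. From $|\langle\omega+\phi,y\rangle|\le\|\omega+\phi\|\,\|y\|$ we obtain

$$\langle\phi,y\rangle^2\le2\|\omega\|^2R_\omega(\phi),\qquad \|\phi\|\le2\|\omega\|+\sqrt{2R_\omega(\phi)}.\tag{2.1}$$

These inequalities hold for half the squared norm of any normed space, at any point of differentiability. In particular they have counterparts for $D_y$.

By continuity of $J$, we have $D_y(h)=o(\|h\|)$ uniformly for $y$ in a compact set. Taking conjugates gives

$$\inf\{R_\omega(\phi):\omega\in\Gamma,\ \|\phi\|\ge s\}>0\quad\text{for compact }\Gamma\subset Y\text{ and }s>0.\tag{2.2}$$

Finally, suppose $V(0)=0$, $\omega=Jy$ and $\epsilon\ge0$. Expanding the squared distance from $\rho(y,-\epsilon)$ shows that $(\omega,-\epsilon)\in PN_{\operatorname{epi}V}(0,0)$ if and only if, for some $\rho>0$,

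$$\langle\omega,h\rangle-\epsilon r\le\rho D_y(-h/\rho)+r^2/(2\rho)\qquad\forall(h,r)\in\operatorname{epi}V.\tag{2.3}$$

Given $\zeta=Jx$ and $\eta\ne0$ in $Y$, let

$$\psi(h)=\tfrac12\|x\|^2-\tfrac12\|x-h\|^2=\langle\zeta,h\rangle-D_x(-h),$$

and define

$$V(h)=\begin{cases}\psi(h),&\langle\eta,h\rangle\le0,\\+\infty,&\text{otherwise,}\end{cases}\qquad W(h)=\max\{\psi(h),\langle\zeta+\eta,h\rangle\}.\tag{2.4}$$

The function $V$ is lower semicontinuous. The function $W$ is Lipschitz, since it is Lipschitz on bounded sets and agrees with $\zeta+\eta$ outside a bounded set. By (2.3) with $\rho=1$, both have the proximal subgradient $\zeta$ at $0$. Likewise $\zeta+\eta\in\partial_PW(0)$ and $(\eta,0)\in PN_{\operatorname{epi}V}(0,0)$.

LEMMA 2.1. *If $\partial_PV(0)\ne\{\zeta\}$ or $\partial_PW(0)\ne\{\zeta,\zeta+\eta\}$, then there are $t>0$ and $m\in\mathbf N$ such that*

$$\min_{\lambda\in\mathbf R}R_{\zeta+t\eta}(\phi+\lambda\eta)\le R_\zeta(m\phi)\qquad\forall\phi\in Y.\tag{2.5}$$

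PROOF. Let $\omega=Jy$ be an additional proximal subgradient of $V$ or $W$. If $\langle\eta,h\rangle\le0$ and $s>0$, then $(sh,s\langle\zeta,h\rangle)$ lies in both epigraphs. Letting $s\to0$ in (2.3) gives $\langle\omega-\zeta,h\rangle\le0$. Thus $\omega=\zeta+t\eta$ with $t>0$. In the case of $W$, the points $(sh,s\langle\zeta+\eta,h\rangle)$ with $\langle\eta,h\rangle\ge0$ show similarly that $t<1$.

Fix $p\in X$ with $\langle\eta,p\rangle=1$. Put $\beta=0$ in the case of $V$, and $\beta=\frac12$ in the case of $W$. For $k\in\ker\eta$, set

$$\Delta=D_x(k),\qquad h=-k-\beta\Delta p,\qquad r=\langle\zeta,h\rangle-\Delta/2 .$$

The derivatives of $D_x$ and $D_y$ are continuous and vanish at $0$. Hence, as $k\to0$,

$$D_x(-h)=\Delta+o(\Delta),\qquad D_y(-h/\rho)=D_y(k/\rho)+o(\Delta).$$

The first relation puts $(h,r)$ in the relevant epigraph when $k$ is small. Moreover $r=-\langle\omega,k\rangle+O(\Delta)$, so (2.1) gives $r^2\le4\|y\|^2D_y(k)+o(\Delta)$. Now (2.3) yields

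$$(\tfrac12-t\beta)\Delta\le\rho D_y(k/\rho)+2\rho^{-1}\|y\|^2D_y(k)+o(\Delta).$$

The coefficient on the left is positive, and $aD_y(k)\le D_y(ak)$ for $a\ge1$. So there is $s>0$ such that, for all large $m$,

$$D_x(k)\le D_y(mk)\tag{2.6}$$

whenever $k\in\ker\eta$ and $\|k\|\le s$. For $\|k\|\ge s$, the ratio $D_x(k)/\|k\|^2$ is bounded, while (2.1) gives $D_y(mk)\ge m^2\|k\|^2/8$ once $ms\ge4\|y\|$. Thus (2.6) holds on all of $\ker\eta$ for large $m$. By Fenchel duality, the left side of (2.5) is attained and equals

$$\sup_{k\in\ker\eta}\{\langle\phi,k\rangle-D_y(k)\}\le\sup_{k\in X}\{\langle\phi,k\rangle-D_x(k/m)\}=R_\zeta(m\phi).\qquad\blacksquare$$

We therefore study the following hypothesis.

(H) *For every $\zeta\in Y$ and every nonzero $\eta\in Y$, there are $t>0$ and $m\in\mathbf N$ satisfying (2.5).*

LEMMA 2.2. *Under (H), there are a nonempty open convex cone $\Omega\subset Y\setminus\{0\}$ and a constant $L$ such that $R_\omega\le L\|\cdot\|^2$ for all $\omega\in\Omega$.*

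PROOF. Apply (H) with $\zeta=0$ and any $\eta\neq0$, and write $\omega=t\eta=Jy$. Given $\phi$, choose $\lambda$ with $R_\omega(\phi+\lambda\eta)\le m^2\|\phi\|^2/2$. Since $\langle\eta,y\rangle=\|\eta\|\,\|y\|$, the first inequality in (2.1) gives $\|\lambda\eta\|\le(m+1)\|\phi\|$. Also $R_\omega(-\lambda\eta)=\|\lambda\eta\|^2/2$. By convexity,

$$R_\omega(\phi/2)\le\tfrac12(m+1)^2\|\phi\|^2.$$

Hence the closed cones $\{\omega:R_\omega\le L\|\cdot\|^2\}$, $L\in\mathbf N$, cover $Y$. By Baire's theorem one of them contains an open ball missing $0$. Let $\Omega$ consist of the positive multiples of points of this ball. ∎

The reverse estimate is harder, because (H) gives no control over $t$. We shall perturb $\zeta$ and $\eta$ so that the norm has a definite amount of curvature at all the relevant points $\zeta+t\eta$ at once. The device is a standard consequence of the theorems of Dvoretzky and Milman; compare Krivine [7]. Below, $|e|$ is the Euclidean norm on $\mathbf R^2$, and $e_1,e_2$ is the usual basis.

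LEMMA 2.3. *If $Y$ is infinite-dimensional, its norm extends to $\hat Y=Y\times\mathbf R^2$ in such a way that:*

(a) *$\|(v,e)\|$ depends only on $v$ and $|e|$, and $\|(0,e)\|=|e|$;*

(b) *there are linear maps $T_\alpha:\hat Y\to Y$, equal to the identity on $Y$, and an ultrafilter along which $\|T_\alpha z\|\to\|z\|$ for every $z\in\hat Y$.*

PROOF. By Dvoretzky's theorem, $Y$ contains almost isometric copies of $\ell^2_N$ for every $N$. Milman's theorem says that, given $k$ and $\epsilon$, every 2-Lipschitz function on the unit sphere of $\ell^2_N$ oscillates by at most $\epsilon$ on the sphere of some $k$-dimensional subspace, provided $N$ is large enough. Both results are in [10].

Let $\alpha=(A,\epsilon)$, where $A\subset Y$ is finite and $\epsilon>0$. Applying Milman's theorem once for each $v\in A$, we find a linear map $S_\alpha:\mathbf R^2\to Y$ with the following properties on the unit circle: $\|S_\alpha e\|$ is within $\epsilon$ of $1$, and each function $\|v+S_\alpha e\|$, $v\in A$, oscillates by at most $\epsilon$.

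Put $T_\alpha(v,e)=v+S_\alpha e$. Define $\|z\|=\lim\|T_\alpha z\|$ along an ultrafilter refining the natural order on the indices. Homogeneity gives (a). Symmetry in $e$ gives $\|(v,e)\|\ge\max\{\|v\|,|e|\}$, so the limit is a norm. ∎

We continue to write $F$ for half the squared norm on $\hat Y$, and $R_\omega$ for its remainder at a point $\omega$ of differentiability. For $v\in Y$ and $r\in\mathbf R$ put

$$G(v,r)=F(v,re_1),\qquad H(v,r)=G(v,r)-G(v,0).$$

The function $G$ is convex, and even in $r$. The function $H$ is continuous and homogeneous of degree two. By (2.2),

$$H(v,r)=\lim\tfrac12\{R_v(rS_\alpha e_1)+R_v(-rS_\alpha e_1)\}>0\qquad(r>0).$$

Suppose $F$ is differentiable at $\omega=(v,e)$, where $e\ne0$. Then $G$ is differentiable at $(v,|e|)$, and $\partial G/\partial r\ge H(v,|e|)/|e|$ there. The subgradient inequality for $G$ and the chain rule give

$$R_\omega(v',e')\ge\frac{H(v,|e|)}{|e|}\Big(|e+e'|-(e+e')\cdot\frac e{|e|}\Big).$$

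If $e'_\perp$ is the component of $e'$ orthogonal to $e$, it follows that

$$H(v,|e|)\,|e'_\perp|^2\le2\,|e|\,|e+e'|\,R_\omega(v',e').\tag{2.7}$$

LEMMA 2.4. *Assume (H), with $Y$ infinite-dimensional. Every nonempty open set $U\subset\Omega$ contains two open balls, with centres $\zeta_0,\eta_0$ and a common radius $\delta$, for which there is an $m\ge2$ with the following property. Whenever $\zeta,\eta\in\hat Y$ satisfy $\|\zeta-\zeta_0\|<\delta$ and $\|\eta-\eta_0\|<\delta$, there is $t\in[1/m,m]$ such that:*

(a) *$F$ is Fréchet differentiable at $\zeta$ and at $\omega=\zeta+t\eta$, and $R_\zeta\le L\|\cdot\|^2$ on $\hat Y$;*

(b) *for each $\phi\in\hat Y$ with $\|\phi\|<1$, some $\lambda\in[-m,m]$ satisfies $R_\omega(\phi+\lambda\eta)\le R_\zeta(m\phi)$.*

PROOF. Let $E_m$ be the set of pairs $(\zeta,\eta)\in Y\times Y$ for which some $t\in[1/m,m]$ satisfies (b) with $Y$ in place of $\hat Y$. It is closed, because $R$ is jointly continuous and $t,\lambda$ range over compact intervals. By (H) and the second inequality in (2.1), the sets $E_m$, $m\ge2$, cover $U\times U$. Baire's theorem provides two balls in $U$ whose product lies in one $E_m$.

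Now take $\zeta,\eta\in\hat Y$ as in the statement. For a set of indices belonging to the ultrafilter, $T_\alpha\zeta$ and $T_\alpha\eta$ lie in these balls. Let $t_\alpha$ be the corresponding parameters, and put $t=\lim t_\alpha$. The points $\omega_\alpha=T_\alpha\zeta+t_\alpha T_\alpha\eta$ lie in $\Omega$. Hence the bounded linear functional $y(z)=\lim\langle T_\alpha z,J^{-1}\omega_\alpha\rangle$ satisfies

$$0\le F(\omega+z)-F(\omega)-y(z)=\lim R_{\omega_\alpha}(T_\alpha z)\le L\|z\|^2.$$

Thus $y=F'(\omega)$ and $R_\omega(z)=\lim R_{\omega_\alpha}(T_\alpha z)$. The same argument applies at $\zeta$, which proves (a). For (b), take the multipliers $\lambda_\alpha\in[-m,m]$ corresponding to $T_\alpha\phi$ and pass to the limit. ∎

THEOREM 2.5. *If (H) holds, then $X$ is isomorphic to a Hilbert space.*

PROOF. We may assume that $Y$ is infinite-dimensional. We apply Lemma 2.4 twice. The letters $\kappa$ and $K$ denote positive constants that may change from line to line. They never depend on the variables $v,\phi,\tau$ below.

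*First application.* Take $U=\Omega$. For $v\in Y$ near $\zeta_0$ and $0<\tau<1$, use

$$\zeta=(v,0),\qquad\eta=(\eta_0,\tfrac12\delta e_1),\qquad\phi=(0,\tau e_2).$$

By symmetry, $R_\zeta(m\phi)=H(v,m\tau)$. The second component of $\omega$ is $\frac12t\delta e_1$. Whatever $\lambda$ is, the second component of $\phi+\lambda\eta$ has orthogonal part $\tau e_2$. So (2.7) and Lemma 2.4(b) give

$$H(v+t\eta_0,\tfrac12t\delta)\,\tau^2\le KH(v,m\tau).$$

The first factor is bounded away from zero for $t\in[1/m,m]$ and $v$ in some open ball $U_1\subset\Omega$ about $\zeta_0$, by continuity and compactness. Therefore $H(v,r)\ge\kappa r^2$ for $v\in U_1$ and $0\le r\le1$. Convexity of $U_1$ and homogeneity of $H$ now give

$$H(v+tv',r)\ge\kappa r^2\qquad(v,v'\in U_1,\ t>0,\ 0\le r\le1).\tag{2.8}$$

*Second application.* Take $U=U_1$, and let $\zeta_0,\eta_0,\delta,m$ be the new data. Let $\Gamma=\{\zeta_0+t\eta_0:1/m\le t\le m\}$. By (2.2) there is $\theta>0$ such that $R_\gamma(z)\ge3\theta$ whenever $\gamma\in\Gamma$, $z\in Y$ and $\|z\|\ge\delta/(2m)$.

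Let $Y_0$ be the annihilator of a finite $2\theta/(m\delta)$-net in the compact set $J^{-1}\Gamma$. It has finite codimension in $Y$, and every unit vector $\phi\in Y_0$ satisfies

$$F(\gamma+\tfrac12t\delta\phi)-F(\gamma)\ge2\theta\qquad(\gamma\in\Gamma,\ 1/m\le t\le m).\tag{2.9}$$

Fix a small $\epsilon>0$, with $2\epsilon<\delta$ and $(m+1)\epsilon\le1$. For $v\in Y$ with $\|v-\zeta_0\|<\epsilon$, and a unit vector $\phi\in Y_0$, use

$$\zeta=(v,\epsilon e_2),\qquad\eta=(\eta_0+\tfrac12\delta\phi,\ \epsilon e_1).$$

Let $t$ and $\omega$ be supplied by Lemma 2.4, and put $y=F'(\omega)$. The point $\omega$ is within $(m+2)\epsilon$ of $\zeta_0+t\eta_0+\frac12t\delta\phi$, and $F$ is Lipschitz on bounded sets. So if $\epsilon$ is small enough, independently of $v$ and $\phi$, then (2.9) gives $F(\omega)-F(\omega-\frac12t\delta\phi)\ge\theta$. By convexity,

$$y(\phi)\ge2\theta/(m\delta).\tag{2.10}$$

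Let $0<\tau<1$ and $\Delta=R_\zeta(m\tau\phi)$. Choose $|\lambda|\le m$ so that $z=\tau\phi+\lambda\eta$ satisfies $R_\omega(z)\le\Delta$. The second components of $\omega$ and $z$ are $e=\epsilon(te_1+e_2)$ and $e'=\lambda\epsilon e_1$, so

$$|e'_\perp|^2=\lambda^2\epsilon^2/(1+t^2).$$

Thus (2.7) and (2.8) give $\lambda^2\le K\Delta$. The first inequality in (2.1) gives $y(z)^2\le K\Delta$. Consequently

$$\tau y(\phi)=y(z)-\lambda y(\eta)\le K\sqrt\Delta ,$$

and (2.10) yields $\Delta\ge\kappa\tau^2$. Together with Lemma 2.4(a), this proves that

$$\kappa\|z\|^2\le R_{(v,\epsilon e_2)}(z)\le L\|z\|^2\qquad(\|v-\zeta_0\|<\epsilon,\ z\in Y_0,\ \|z\|<1).\tag{2.11}$$

Let $E$ be a finite-dimensional subspace of $Y_0$. By Alexandrov's theorem, the convex function $G(\cdot,\epsilon)$ on $\zeta_0+E$ has a second-order Taylor expansion almost everywhere. Choosing such a point within $\epsilon$ of $\zeta_0$, we obtain from (2.11) a quadratic form $Q_E$ on $E$ with $\kappa\|\cdot\|^2\le Q_E\le L\|\cdot\|^2$. A pointwise ultrafilter limit of these forms, as $E$ increases, is the square of an equivalent Hilbert norm on $Y_0$. Since $Y_0$ has finite codimension, $Y$ is isomorphic to a Hilbert space, and hence so is $X$. ∎

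We can now answer the question of Section 1.

THEOREM 2.6. *Let $X$ be a reflexive Banach space with Fréchet differentiable and locally uniformly convex norm, and norm $X\times\mathbf R$ by (1.1). If $X$ is not isomorphic to a Hilbert space, then there are $\zeta,\eta\in X^*$ with $\eta\ne0$, a lower semicontinuous function $V$ and a Lipschitz function $W$, both vanishing at $0$, such that*

$$\partial_PV(0)=\{\zeta\},\qquad(\eta,0)\in PN_{\operatorname{epi}V}(0,0),\qquad\partial_PW(0)=\{\zeta,\zeta+\eta\}.$$

*In particular, $(\eta,0)$ is not even a weak\* limit of nonhorizontal proximal normals to $\operatorname{epi}V$ at $(0,0)$.*

PROOF. By Theorem 2.5, some pair $(\zeta,\eta)$ violates (H). Define $V$ and $W$ by (2.4) and apply Lemma 2.1. The nonhorizontal proximal normals to $\operatorname{epi}V$ at $(0,0)$ all lie on the ray through $(\zeta,-1)$, whose closure misses $(\eta,0)$. ∎

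REMARK. Thus a reflexive space has some equivalent admissible norm for which the base point can be kept fixed whenever $\partial_PV(x)\neq\emptyset$ if and only if it is isomorphic to a Hilbert space. Not every admissible norm on such a space will serve. The proof of Lemma 2.2 shows that (H) fails for the $\ell^p$ norm on $\mathbf R^2$ when $2<p<\infty$.

## 3. An example for sets.

Theorem 2.6 suggests that, unless $X$ is isomorphic to a Hilbert space, some closed subset of $X$ itself should have two proximal normals with none between them. We show that this is false.

The counterexample is an Orlicz space. Its dual Orlicz function has very small second derivative on a sparse family of intervals, and we steer all the coordinates of a functional into these intervals by successive adjustments. This use of sparse periodic sets resembles the Erdős–Kakutani construction [4] of a null set containing a similar copy of every finite set.

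Let $\delta_0=\frac12$ and $\delta_{i+1}=\delta_i^{50}$. Define

$$i_0=0,\qquad\ell_j=\delta_{i_j},\qquad i_{j+1}=i_j+\ell_j^{-4}.$$

An index $i\ge1$ has *level* $j(i)=j$ if $i_j<i\le i_{j+1}$.

Put $w(0)=0$, $w(s)=2^{-j}$ for $\ell_{j+1}<|s|\le\ell_j$, and $w(s)=1$ for $|s|>\ell_0$. Then $w(s)\ge\min\{|s|,1\}$ and $w(2s)\le2w(s)$. Hence $M(s)=s^2w(s)$ satisfies

$$\tfrac12\tau^3M(s)\le M(\tau s)\le\tau^2M(s)\qquad(0<\tau\le1).\tag{3.1}$$

For $i\ge1$, let $P_i=\{s:\operatorname{dist}(s,\delta_i\mathbf Z)\le\delta_i^2\}$. This set occupies a fraction at most $6\delta_i$ of any interval of length at least $\delta_i$. Define

$$g(s)=\inf\big(\{w(s)\}\cup\{2^{-j(i)}:s\in P_i\}\big),\qquad f(s)=\int_0^{|s|}(|s|-v)g(v)\,dv,$$

and put $b_s(h)=f(s+h)-f(s)-f'(s)h$. A star on a function denotes its Fenchel conjugate. Again $\kappa$ and $K$ are positive constants that may change from line to line.

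LEMMA 3.1. *For $s,h\in\mathbf R$ and $0<\tau\le1$,*

$$M(h)/16\le b_s(h)\le h^2w(|s|+|h|),\tag{3.2}$$

$$\kappa\tau^2f^*(h)\le f^*(\tau h)\le K\tau^{3/2}f^*(h).\tag{3.3}$$

PROOF. We have $b_s(h)=\int_0^{|h|}(|h|-v)g(s\pm v)\,dv$, where the sign is that of $h$. Since $g\le w$, the upper bound in (3.2) follows.

For the lower bound, let $w(h)=2^{-j}$, so that $|h|>\ell_{j+1}$. We have $g\ge2^{-j-1}$ outside

$$[-\ell_{j+2},\ell_{j+2}]\cup\bigcup_{i>i_{j+2}}P_i .$$

This set occupies less than half of any interval of length $|h|/2$. Integrating over $0\le v\le|h|/2$ gives the bound.

Taking $s=0$ gives $M/16\le f\le M$. By (3.1), $\tau^3f(s)/32\le f(\tau s)\le16\tau^2f(s)$. Conjugating these inequalities yields

$$f^*(\tau^2h/32)\le\tau^3f^*(h)/32,\qquad f^*(16\tau h)\ge16\tau^2f^*(h),$$

and (3.3) follows. ∎

From now on, $X$ is the space of real sequences $y$ with $\Psi(y):=\sum f^*(y_k)<\infty$, normed so that its unit ball is $\{\Psi\le1\}$. Both $f$ and $f^*$ satisfy the $\Delta_2$ condition. By the standard theory [8, Chapter 4], $X$ is reflexive and its unit sphere is $\{\Psi=1\}$. Up to an equivalent norm, its dual is the Orlicz space of $f$:

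$$X^*=\Big\{\omega:\sum M(\omega_k)<\infty\Big\}.$$

Because $f(s)=o(s^2)$, every signed sum of $n$ distinct unit coordinate vectors in $X^*$ has norm $o(\sqrt n)$. By the parallelogram law, $X$ is therefore not isomorphic to a Hilbert space.

By (3.2), $f'$ is a homeomorphism of $\mathbf R$. Put

$$u(s)=f^*(f'(s))=b_s(-s)=\int_0^{|s|}vg(v)\,dv,\qquad\Phi(\omega)=\sum u(\omega_k).$$

If $\|y\|\le1$ and $y_k=f'(\omega_k)$, then $\Phi(\omega)=\Psi(y)$, so $\sum M(\omega_k)\le16$. Since $b_s\ge f/16$, conjugation and (3.3) give

$$B_\omega(h):=\Psi(y+h)-\Psi(y)-\langle\omega,h\rangle=\sum b^*_{\omega_k}(h_k)\le K\Psi(h).\tag{3.4}$$

For $\phi$ in the unit ball of $X^*$ and $0<\tau\le1$, (3.1) and (3.2) give

$$\sum b_{\omega_k}(\tau\phi_k)\le\tau^2\sum M(|\omega_k|+|\phi_k|)\le K\tau^2 .$$

Hence $B_\omega(h)\ge\tau\|h\|-K\tau^2$. Combining this with (3.3) and (3.4), we get

$$\kappa\|h\|^2\le B_\omega(h)\le K\|h\|^{3/2}\qquad(\|y\|,\|h\|\le1).$$

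As $\Psi$ is Lipschitz on the unit ball, the left inequality makes $X$ uniformly convex. For unit $y$ and $h\in\ker\omega$ we have $\|y+h\|\le\Psi(y+h)=1+B_\omega(h)$, so the right inequality makes $X$ uniformly smooth. For unit $y$, moreover, $Jy$ is a positive multiple of $\omega$.

Fix a two-dimensional subspace $\Pi\subset X^*$ and a Euclidean structure on it. Lengths in the next two lemmas refer to this structure, and constants may depend on $\Pi$. Let $\sigma_k$ be the norm of the $k$th coordinate functional on $\Pi$. Then $\sum M(\sigma_k)<\infty$, and so $\sum\sigma_k^3<\infty$.

Since $|u'(s)|\le|s|w(s)$ almost everywhere, $\Phi$ is Lipschitz on bounded subsets of $\Pi$. It increases strictly from $0$ to $\infty$ along each ray. Thus $\Gamma=\{\omega\in\Pi:\Phi(\omega)=1\}$ is a simple closed curve meeting each ray once. Choose $d>1$ so that $\Gamma$ lies in the disc of radius $d-1$ about $0$.

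LEMMA 3.2. *For all large $i$, no arc of $\Gamma$ of diameter $\delta_{i-1}^3$ lies in a strip of width $\sqrt{\delta_i}$.*

PROOF. Write $\delta=\delta_{i-1}$, so that $\sqrt{\delta_i}=\delta^{25}$. Suppose such an arc exists. Its projection on an edge of the strip is a segment $\Lambda$ of length at least $\delta^3/2$, on which $|\Phi-1|\le K\delta^{25}$.

Define $\tilde g$ like $g$, but using only $P_1,\dots,P_{i-1}$. Put $\tilde u(s)=\int_0^{|s|}v\tilde g(v)\,dv$ and $\tilde\Phi(\omega)=\sum\tilde u(\omega_k)$. An omitted set $P_n$ affects $g$ only where $|s|>\ell_{j(n)}>\delta_n$. So $g$ and $\tilde g$ differ on a fraction at most $\sum_{n\ge i}6\delta_n\le7\delta_i$ of any interval $[0,s]$. Hence $0\le\tilde u-u\le7\delta_iM$, and

$$|\tilde\Phi-1|\le K\delta^{25}\quad\text{on }\Lambda.\tag{3.5}$$

Call the endpoints of the intervals composing $P_1,\dots,P_{i-1}$ *breaks*. Between consecutive breaks, $\tilde g=\min\{w,a\}$ for a constant $a\ge2^{-j(i)}\ge\delta$. On $[-\delta,\delta]$ we have $\tilde g=w$. On an interval of either kind, $\tilde g$ is a nondecreasing function of $|s|$. Therefore $\tilde u$ is convex there, with

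$$\tilde u''\ge\tilde g\ge\min\{|s|,\delta\}\tag{3.6}$$

in the sense of distributions.

All but at most $K\delta^{-3}$ coordinates remain in $[-\delta,\delta]$ along $\Lambda$. Each of the others is affine along $\Lambda$, and so either is constant or meets breaks at most $K/\delta$ times. Hence $\Lambda$ has a subsegment of length at least $\kappa\delta^7$ on which every $\tilde u(\omega_k)$ is convex.

Fix, independently of $i$, two coordinates that separate the points of $\Pi$. One of them varies with speed at least $\kappa$ along this subsegment. It therefore has modulus at least $\kappa\delta^7$ on one third of it. By (3.6), the second derivative of $\tilde\Phi$ along that third is at least $\kappa\delta^7$. So $\tilde\Phi$ oscillates there by at least $\kappa\delta^{21}$, which contradicts (3.5) for large $i$. ∎

LEMMA 3.3. *There is a dense set of points $\omega\in\Gamma$, each of which satisfies $B_\omega\ge\kappa_\omega\Psi$ on $X$ for some $\kappa_\omega>0$.*

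PROOF. Take any arc of $\Gamma$, and fix a large $j_0$. For $j\ge j_0$, the number of coordinates with $d\sigma_k>\ell_j/2$ is at most $K\ell_j^{-3}\le\ell_j^{-4}$. We can therefore assign these coordinates to distinct indices of level $j$.

Inside the given arc we construct nested compact arcs $\Gamma_i$, $i\ge i_{j_0}$, of diameter $\delta_i^3$. The first is arbitrary. If no coordinate is assigned to $i$, take any subarc of $\Gamma_{i-1}$ with the required diameter.

If $k$ is assigned to $i$, then

$$\delta_i/\sigma_k\le2d\delta_i/\delta_{i-1}\le\sqrt{\delta_i}.$$

By Lemma 3.2, the $k$th coordinate oscillates by more than $\delta_i$ on $\Gamma_{i-1}$. It thus takes a value in $\delta_i\mathbf Z$ at some point, and we choose $\Gamma_i$ to contain that point. On $\Gamma_i$ this coordinate stays within $\sigma_k\delta_i^3\le\delta_i^2/2$ of $\delta_i\mathbf Z$.

Let $\omega$ be the common point of these arcs. For every $k$ and every $j\ge j_0$,

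$$g\le2^{-j}\quad\text{on }[\omega_k-\ell_{j+2},\ \omega_k+\ell_{j+2}].$$

Indeed, if $k$ was assigned to an index $i$ of level $j$, this interval lies in $P_i$, because $\ell_{j+2}\le\delta_i^2/2$. Otherwise it lies in $[-\ell_j,\ell_j]$.

It follows that $g(\omega_k+v)\le2^{j_0+2}w(v)$ for all $k$ and all $v\ne0$. Hence $b_{\omega_k}\le Af$ for a constant $A\ge1$ independent of $k$. Conjugation and (3.3) give $B_\omega(h)\ge A\Psi(h/A)\ge\kappa_\omega\Psi(h)$. ∎

THEOREM 3.4. *There is a uniformly convex and uniformly smooth Banach space $X$, not isomorphic to a Hilbert space, with the following property. If $C\subset X$ is closed, $c\in C$ and $\xi,\xi'\in PN_C(c)$, then $PN_C(c)$ contains a dense subset of the segment $[\xi,\xi']$. In particular, its norm closure is convex.*

PROOF. Take the space constructed above, and assume $c=0$. If $\Phi(\omega)=1$ and $y_k=f'(\omega_k)$, then $\|\rho y-h\|\ge\rho$ is equivalent to $\Psi(y-h/\rho)\ge1$. So $\omega\in PN_C(0)$ if and only if, for some $\rho>0$,

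$$\langle\omega,h\rangle\le\rho B_\omega(-h/\rho)\qquad\forall h\in C.\tag{3.7}$$

By (3.3) and (3.4), $PN_C(0)$ is contained in the convex cone

$$N=\{\omega\in X^*:\text{ for some }m>0,\ \langle\omega,h\rangle\le m\Psi(h)\ \ \forall h\in C\}.$$

Conversely, let $\omega\in N$ be one of the points in Lemma 3.3. For $0<\rho\le1$, (3.3) gives

$$\rho B_\omega(-h/\rho)\ge\kappa_\omega K^{-1}\rho^{-1/2}\Psi(h).$$

Thus (3.7) holds for small $\rho$, and $\omega\in PN_C(0)$.

If $\xi$ and $\xi'$ are linearly dependent, the whole segment lies in the cone $PN_C(0)$. Otherwise let $\Pi$ be their span. The segment lies in $N$, and a dense set of its points are positive multiples of points supplied by Lemma 3.3. These points belong to $PN_C(0)$. ∎

REMARK. For this space, give $X\times\mathbf R$ the norm with unit ball $\{(h,r):\Psi(h)+f^*(r)\le1\}$ instead of (1.1). The new norm extends that of $X$, and makes the product isometric to $X$. By Theorem 3.4, the base point in Theorem 1.2 can then be kept fixed whenever a proximal subgradient exists there, and no lower semicontinuous function has exactly two proximal subgradients at a point. So (1.1) cannot be replaced by an arbitrary admissible extension of the norm in Theorem 2.6.
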